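# Testing efficacy on a centile chart when untreated patients cross centiles

Claude

*Autonomous unpublished manuscript*

*Abstract:* A single-arm trial in a rare disease can be read against a centile chart built from natural history data, with a rise in percentile rank taken as evidence of efficacy. Wang, Zhang and Wei (2024) analyze such rises with the signed rank test, on the premise that untreated patients keep their centiles. We ask what remains valid without this premise. We assume only that the untreated endpoint is an age-dependent diffusion absorbed at zero or, more generally, that the two visits are totally positive. We prove that every positively weighted sum of the rank changes of independent patients is positive with probability at most $1-1/e$. The constant is sharp for every sample size and every regular chart. The usual signed rank test has worst-case size tending to one, and no valid test based on signed ranks can detect an effect that keeps the odds of a gain, given the size of the change, between $1/(e-1)$ and $e-1$. In contrast, a paired $t$-test corrected by the largest observed change is valid at every sample size and asymptotically attains the Gaussian power envelope, however closely patients track their centiles. Stochastic monotonicity is not enough for these guarantees.

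## 1. Introduction

When a placebo arm is not feasible, natural history data must serve as the control. Wang, Zhang and Wei (2024) summarize such data by an age-dependent centile chart whose curves run into an absorbing state at zero. Their example is an ambulatory score in Duchenne muscular dystrophy. They use the chart twice. A patient is enrolled if his centile curve stays positive throughout the trial. Efficacy is then assessed by applying the Wilcoxon signed rank test to the changes $D_i$ in percentile rank.

The premise is that an untreated patient stays on his centile. Centile crossing is familiar in growth data (Cole, 1997), and the simulations of Wang et al. allow it. Once it is allowed, the chart no longer determines the null distribution of $D_i$, because it describes each age separately. It gives rank changes mean zero in the population, whereas the signed rank test needs symmetry. How far can natural progression mislead this test, and is there an efficient test that it cannot mislead?

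Under arbitrary dependence between the visits, the probability of a rise can approach one (Makarov, 1982). Positive dependence has been used to narrow bounds of this kind for a single pair of outcomes (Frandsen and Lefgren, 2021; Mandel and Rodan, 2026). Finite-sample tests for a bounded mean are also available (Hoeffding, 1963; Romano and Wolf, 2000; Waudby-Smith and Ramdas, 2024). They must guard against a rare fall across the whole chart, as in Bahadur and Savage (1956), so they cannot detect a mean gain of smaller order than $1/n$, even when all observed changes are tiny.

The closest earlier result is Grünbaum's (1960) inequality. In its log-concave form (Lovász and Vempala, 2007), it says that a linear function of a centered log-concave vector is positive with probability at most $1-1/e$. Rank changes, however, need not be log-concave, and the amount of crossing may vary arbitrarily from one part of the chart to another.

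We show that Grünbaum's bound nevertheless holds for all weighted sums of rank changes. The key step is to represent the changes of many independent patients as successive moves of one patient on a long, randomly partitioned scale. A second inequality shows that rare large changes cannot bias the small ones. It lets the observed range of the changes replace their a priori range in a finite-sample test.

Section 2 describes the model and the tests, and Section 3 states the results. Section 4 gives numerical illustrations, Section 5 draws consequences for trials, and Section 6 discusses limitations. All proofs are in the Supplementary Materials below.

## 2. Methodology

### 2.1 Statistical model for centile crossing

Let $Y(t)\ge0$ be the untreated endpoint at age $t$, and let $S(t)$ be the probability that it has not been absorbed at zero. Write $F(\cdot\mid t)$ and $Q_Y(\cdot\mid t)$ for its distribution and quantile functions. As in the efficacy analysis of Wang et al., the chart is treated as known.

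A patient is seen at ages $t$ and $t+\Delta$. Let $U$ and $V$ be his percentile ranks at these ages, with ties broken by independent uniform randomization. In the untreated population both are uniform on $[0,1]$. The patient is enrolled if $U>c$, and his recorded change is
$$
D=\max(V,c_0)-U,\qquad 0\le c_0\le c<1. \tag{2.1}
$$
If zero is the only atom of $Y$, the procedure of Wang et al. is the case $c=c_0=1-S(t+\Delta)$. A fixed minimum score for entry corresponds to another value of $c$, with $c_0=0$. Entry ages and cut-offs may differ between patients, and we condition on them.

A law $\mu$ on the plane is *totally positive of order two* (TP2) if
$$
\mu(A_1\times B_2)\,\mu(A_2\times B_1)\le\mu(A_1\times B_1)\,\mu(A_2\times B_2) \tag{2.2}
$$
for all intervals $A_1<A_2$ and $B_1<B_2$ (Dümbgen and Mösching, 2023). This says that the final rank increases with the initial rank in the likelihood ratio order.

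### 2.2 Three tests of efficacy

In the absence of ties and zeros, the *signed rank test* is based on
$$
W^+=\sum_{i\le j}1(D_i+D_j>0).
$$

The *group test* divides the patients into $B$ nonempty groups before the outcomes are seen. It rejects if every group has a positive total change. This is a one-sided form of the construction of Kuchibhotla, Balakrishnan and Wasserman (2024), which needs a bound on median bias. Theorem 1 supplies that bound.

The *corrected $t$-test* rejects if
$$
\sum_{i=1}^nD_i>z_\alpha\Big(\sum_{i=1}^nD_i^2\Big)^{1/2}+K_\alpha(\log n)\max_i|D_i|, \tag{2.3}
$$
where $z_\alpha$ is the upper $\alpha$ quantile of the standard normal law and $K_\alpha$ depends only on $\alpha$. All three tests are unchanged when the $D_i$ are multiplied by a common positive constant.

## 3. Finite-sample validity and asymptotic efficiency

Put $\rho=1-1/e\approx0.632$. For weights $a=(a_1,\dots,a_n)$, write $D_a=\sum_ia_iD_i$.

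**Assumptions A (for the null hypothesis):**

- (A1) The patients are independent, and each has the untreated law of $(U,V)$ given $U>c$ for his own entry age and cut-off.
- (A2) The untreated law of $(U,V)$ is TP2.

**Assumptions B (for a diffusion):**

- (B1) $Y$ is a Markov process with continuous paths, absorbed at zero. Its transition law may depend on age.
- (B2) Two independent copies of $Y$ form a strong Markov process.

**Assumptions C (for sharpness):**

- (C1) All patients have the same entry age $t$ and cut-off $c$, and $c>1-S(s)$ for $t\le s<t+\Delta$.
- (C2) $Q_Y(\tau\mid s)$ is continuous on $[0,1]\times[t,t+\Delta]$, zero for $\tau\le1-S(s)$, and strictly increasing in $\tau$ thereafter. The function $S$ is continuous.

Assumptions B imply (A2), by an argument of Karlin and McGregor (1959) recalled in Lemma 1. The enrollment rule of Wang et al. satisfies the inequality in (C1) whenever $S$ is strictly decreasing. We call a process *compatible* if it satisfies Assumptions B and has the given chart at every age in $[t,t+\Delta]$.

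**Theorem 1.** *Under Assumptions A, for every $n$ and all $a_1,\dots,a_n\ge0$,*
$$
E\big(1-e^{-1-D_a}\big)_+\le\rho, \tag{3.1}
$$
$$
P(D_a>0)\le(e-1)P(D_a<0),\qquad P(D_a>0)\le\rho. \tag{3.2}
$$
*In particular, $EW^+\le\rho\,n(n+1)/2$, and the group test has size at most $\rho^B$. If all cut-offs are zero, the weights may have either sign.*

The bound for one patient is only the starting point. It is insensitive to monotone changes of scale, whereas the bound for sums is not, as Section 4 shows.

By the *signed ranks* of a sample we mean its signs together with the ranks of its absolute values.

**Theorem 2.** *Suppose Assumptions C hold. Let $D^*$ be any random variable such that $|D^*|$ has a continuous distribution and*
$$
1/e\le P\big(D^*>0\,\big|\,|D^*|\big)\le1-1/e. \tag{3.3}
$$
*For every $n$ there is a sequence of compatible processes, each with $ED=0$, under which the signed ranks of $D_1,\dots,D_n$ converge in law to those of $n$ independent copies of $D^*$. Moreover:*

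*(i) Over compatible processes, the suprema of $P(D_a>0)$ for nonzero $a\ge0$, of $EW^+$, and of the size of the group test are $\rho$, $\rho\,n(n+1)/2$ and $\rho^B$.*

*(ii) A test based on signed ranks that has level $\alpha$ under all compatible processes has power at most $\alpha$ against every $D^*$ satisfying (3.3).*

*(iii) There is a compatible process with $ED=0$ under which the usual one-sided signed rank test rejects with probability tending to one.*

Condition (3.3) is Rosenbaum's (1987) sensitivity model with $\Gamma=e-1$. Natural progression can therefore imitate a hidden bias of that size. Part (ii) shows that recalibration cannot remove the difficulty. Suppose, for example, that a treatment makes 63% of patients gain, independently of the size of their change. No valid test based on signed ranks detects it at any sample size.

The magnitudes of the changes do contain the missing information.

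**Theorem 3.** *For every $\alpha\in(0,1/2)$ there is a constant $K_\alpha$ with the following properties.*

*(i) Under Assumptions A, test (2.3) has size at most $\alpha$ for every $n\ge2$.*

*(ii) Suppose the $D_i$ are i.i.d. with mean $\mu_n$ and variance $\sigma_n^2>0$, that $\sqrt n\,\mu_n/\sigma_n\to h$, and that $E|D_1/\sigma_n|^3$ is bounded. Then the power tends to $\Phi(h-z_\alpha)$, with no restriction on how fast $\sigma_n$ decreases.*

*(iii) Under Assumptions C, for every $h>0$ and every positive sequence tending to zero, there are alternatives as in (ii), with $\sigma_n$ asymptotic to that sequence, against which no test valid under all compatible processes has power above $\Phi(h-z_\alpha)$.*

Finally, total positivity cannot be weakened to the mutual stochastic monotonicity used by Frandsen and Lefgren (2021).

**Proposition 1.** *Let $c=0$, and replace (A2) by the requirement that each of $U,V$ be stochastically increasing in the other. Then $P(D>0)$ can be arbitrarily close to one. Every level-$\alpha$ test has power at most $\alpha\beta^{-n}$ against the treatment $V=U^\beta$, where $0<\beta<1$.*

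This treatment raises every patient's rank, so the group test detects it with certainty. Under the weaker assumption it is undetectable when $n(1-\beta)\to0$.

## 4. Numerical illustrations

The following values come from formulas, not simulations. Throughout, $\mathcal E$ is a standard exponential variable.

Lemma 3 yields compatible processes for which $D$ is asymptotically a multiple of $1-\mathcal E$. In this limit $P(D_1+D_2>0)=1-3e^{-2}\approx0.594$.

The worst case in Theorem 2 uses very different amounts of crossing in different parts of the chart. In that limit $W^+$ has the law of $\sum_{j\le n}jI_j$, with independent Bernoulli$(\rho)$ variables $I_j$. The normal approximation gives these rejection probabilities for the nominal one-sided 5% test.

| $n$ | 20 | 50 | 100 | 200 |
|---|---|---|---|---|
| Rejection probability without treatment | 0.26 | 0.49 | 0.75 | 0.95 |

Theorem 1 depends on using the percentile scale. Take one patient with $D/w\Rightarrow1-\mathcal E$ as in Lemma 3, and round both his ranks down to a grid of mesh $w/2$. In the limit, his rounded rank rises with probability $1-2(e^{1/2}-1)/e\approx0.523$ and falls with probability $2(1-e^{-1/2})/e\approx0.289$. Add the change of a second patient, of the same shape but of much smaller order, which breaks the ties. The sum is positive with limiting probability about $0.523+0.188\rho\approx0.641>\rho$, although each summand obeys the one-patient bound.

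## 5. Clinical utilities

### 5.1 Assessing treatment efficacy

With seven groups, the group test has size at most $\rho^7\approx0.040$ for every $n\ge7$, and it needs no estimate of the amount of crossing. With equal groups, its limiting power in the setting of Theorem 3(ii) is $\Phi(h/\sqrt7)^7$. It reaches 80% at $h\approx4.9$, compared with $h\approx2.5$ for the 5% power envelope.

Inequality (3.1) also permits continuous monitoring. Choose each $\lambda_i\ge0$ using only the earlier patients. Then
$$
\prod_{i\le n}\rho^{-1}\big(1-e^{-1-\lambda_iD_i}\big)_+
$$
is a nonnegative supermartingale under Assumptions A, so it ever reaches $1/\alpha$ with probability at most $\alpha$. No upper bound on $\lambda_i$ is needed.

### 5.2 Choosing enrollment criteria

Our guarantees hold for any lower cut-off, including an age-dependent one, with no adjustment for regression to the mean. They do not extend to upper cut-offs. If $U$ and $V$ are independent and only patients with $U<d$ are enrolled, the probability of a rise is $1-d/2$.

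## 6. Discussion

A centile chart can support a valid single-arm test without the premise that patients keep their centiles. Continuous Markov progression is enough, and it costs no asymptotic power provided that the test uses the sizes of the changes.

The results have three limitations. First, the constant $K_\alpha$ given by our proof is far too large for a typical rare disease trial, so the tests of Section 5.1 are the usable ones. Second, we take the chart as known and correct for the trial population. Theorem 1 persists when each $D_i$ is replaced by something smaller, so a uniform bound on the error of the chart can be subtracted, but we have not optimized this step. Third, we determine the worst-case mean of $W^+$, not its worst-case distribution. We do not know whether Rosenbaum's critical values at $\Gamma=e-1$ have asymptotically exact size uniformly over Assumptions A.

## Supplementary Materials

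A nonnegative function $k$ is TP2 if $k(x,y')k(x',y)\le k(x,y)k(x',y')$ whenever $x<x'$ and $y<y'$. A TP2 density defines a TP2 law. We use the composition formula (Karlin, 1968): if $k_1$ and $k_2$ are TP2, then so is $\int k_1(x,y)k_2(y,z)\,m(dy)$ for any $\sigma$-finite measure $m$. A *TP2 copula* is a TP2 law with uniform margins on $[0,1]$.

### S1. Preliminary lemmas

**Lemma 1.** *Assumptions B imply (A2). Absorption is not needed for this conclusion.*

*Proof.* Fix intervals $A_1<A_2$ and $B_1<B_2$. Put
$$
f_j(y)=P\{U\in A_j\mid Y(t)=y\},\qquad g_j(y)=P\{V\in B_j\mid Y(t+\Delta)=y\}.
$$
For $y<y'$ we have $f_1(y')f_2(y)=g_1(y')g_2(y)=0$.

Start independent copies $Y^1,Y^2$ at $y<y'$, and evaluate $g_1(Y^1)g_2(Y^2)-g_2(Y^1)g_1(Y^2)$ at age $t+\Delta$. Its expectation on the event that the paths meet is zero, by the strong Markov property and symmetry. If they do not meet, then $Y^1<Y^2$ by continuity, and the expression is nonnegative.

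Hence $\gamma_j(y)=P\{V\in B_j\mid Y(t)=y\}$ is TP2 in $(j,y)$, as is $f_j(y)$. The composition formula applied to $\int f_i\gamma_j\,dF(\cdot\mid t)$ gives (2.2). ∎

Every TP2 copula is a weak limit of TP2 copulas whose densities are polynomials, positive on $(0,1)^2$. Indeed, let $p_{ij}$ be its masses on the regular $m\times m$ grid, and let $b_i$ be the Beta$(i,m+1-i)$ density. The Bernstein density $\sum_{i,j}p_{ij}b_i(u)b_j(v)$ has uniform margins, is TP2 by composition, and converges weakly to the copula. Upper bounds on probabilities of open sets pass to weak limits.

The next proof adapts the classical Jensen argument for monotone hazard rates (Barlow and Proschan, 1965). For the total positivity of conditional distribution functions, see Fuchs and Tschimpke (2023).

**Lemma 2.** *If $(U,V)$ has a TP2 copula as its law, then $P(V>U)\le\rho$.*

*Proof.* We may assume a density $k$ of the kind just described. Put
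$$
G(v\mid u)=\int_0^vk(u,y)\,dy,\qquad r(u,v)=k(u,v)/G(v\mid u).
$$
By total positivity, $r$ is nondecreasing in $u$. Therefore
$$
\{r(u,v)-r(v,v)\}\{G(v\mid u)-1(u\le v)\}\ge0.
$$
Integrate over $u$, using $\int G(v\mid u)\,du=v$ and $\int k(u,v)\,du=1$. This gives $\int_0^vr(u,v)\,du\le1$, and so
$$
-\int_0^1\log G(u\mid u)\,du=\int_0^1\!\!\int_u^1r(u,v)\,dv\,du\le1.
$$
By Jensen's inequality, $P(V\le U)=\int G(u\mid u)\,du\ge1/e$. ∎

**Lemma 3.** *Fix a compact interval $I$ of positive length and a time interval. For small $w>0$ there is a continuous Markov process on $I$ that satisfies (B2) and is uniform at all times. Its total displacement $D^{(w)}$ has a continuous distribution, and $D^{(w)}/w\Rightarrow1-\mathcal E$ as $w\to0$. The mirror image of the process has limit $\mathcal E-1$.*

*Proof.* Put $k=\lceil1/w\rceil$ and $N=\lceil k|I|/w\rceil$. Divide $I$ into $N$ equal cells, numbered from the top. Use $N-k+1$ successive stages. In stage $j$, run reflected Brownian motion in the window formed by cells $j,\dots,j+k-1$, and keep all other points fixed.

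Each stage preserves the uniform law. Every point is moved at least once, so the displacement has a continuous distribution. Run each stage fast enough that, from any point of the window, the resulting law is within $N^{-2}$ of uniform in total variation. With total error at most $1/N$, we may then treat the mixing as complete.

A point in cell $i\ge k$ first moves in stage $i-k+1$. At each stage it lands in the top cell of the window with probability $1/k$, and then never moves again. Otherwise it lies in the next window. Unless the stages run out first, it therefore rises by $k-1-G$ cells, where $G$ is geometric on $\{0,1,\dots\}$ with success probability $1/k$.

Now $G/k\Rightarrow\mathcal E$, the window length is asymptotic to $w$, and $N/k\to\infty$. The claimed limit follows. It also holds conditionally on the starting point, uniformly away from the ends of $I$. ∎

### S2. Proof of Theorem 1

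*Step 1: sums without enrollment.* Let $(U_i,V_i)$ be independent with TP2 copulas, and let $T=\sum_ia_i(V_i-U_i)$. We show that $P(T>0)\le\rho$. Exchanging $U_i$ and $V_i$ preserves (2.2), so we may assume $a_i>0$. By approximation, we may also assume polynomial TP2 densities $k_i$.

Put $A=\sum_ia_i$ and take $L>2A$. Draw independent offsets $\xi_i$, uniform on $[0,a_i)$. For each $i$, cut $[0,L)$ at the points of $\xi_i+a_i\mathbb Z$, and define a transition density $K_i$ as follows.

- On a complete block $[z,z+a_i)$, put $K_i(x,y)=a_i^{-1}k_i\{(x-z)/a_i,(y-z)/a_i\}$.
- On an incomplete block at either end, let $K_i(x,\cdot)$ be uniform on that block.
- If $x$ and $y$ lie in different blocks, put $K_i(x,y)=0$.

Each $K_i$ preserves Lebesgue measure. It is also TP2, because $K_i(x,y')K_i(x',y)>0$ with $x<x'$ and $y<y'$ forces all four points into one block.

Let $X_0$ be uniform on $[0,L)$ and independent of the offsets, and draw $X_i$ from $K_i(X_{i-1},\cdot)$. Given the offsets, $(X_0/L,X_n/L)$ has a TP2 copula as its law, by the composition formula. Lemma 2 gives $P(X_n>X_0)\le\rho$.

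Now condition on $X_0\in[A,L-A)$. Step $i$ has length less than $a_i$, so every block visited is complete. The offset $\xi_i$ is independent of $X_0,\dots,X_{i-1}$. Given these variables, the relative position of $X_{i-1}$ in its block is therefore uniform, and $X_i-X_{i-1}$ has the law of $a_i(V_i-U_i)$. Thus the increments are independent and $X_n-X_0$ has the law of $T$. It follows that
$$
(1-2A/L)\,P(T>0)\le\rho.
$$
Let $L\to\infty$.

*Step 2: an exponential summand.* Add one independent pair from Lemma 3 with $I=[0,1]$, giving it weight $1/w$. This pair is TP2 by Lemma 1. Step 1 and weak convergence yield
$$
\rho\ge P(T+1-\mathcal E>0)=E\big(1-e^{-1-T}\big)_+.
$$

*Step 3: enrollment and absorption.* For one patient, let $G$ be the distribution function of $V$ given $U>c$. It is continuous and satisfies $1-G(v)\le(1-v)/(1-c)$.

Given $U>c$, the variables $U'=(U-c)/(1-c)$ and $V'=G(V)$ are uniform. Their law is TP2, since (2.2) is preserved by this conditioning and by nondecreasing maps. Also $c+(1-c)V'\ge\max(V,c)$, so
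$$
D\le(1-c)(V'-U').
$$
Apply Step 2 with weights $a_i(1-c_i)$. The function in (3.1) is nondecreasing, so (3.1) follows.

Finally, replace $a$ by $\lambda a$ and let $\lambda\to\infty$. This gives $P(D_a>0)+\rho P(D_a=0)\le\rho$, which is equivalent to the first inequality in (3.2) and implies the second. The bounds for $EW^+$ and the group test follow by linearity and independence. ∎

### S3. Proof of Theorem 2

Let $R(s)$ be a uniformly distributed process on $[0,1]$ that is fixed below $c$ and moves in $[c,1]$ through finitely many stages as in Lemma 3. Put $Y(s)=Q_Y\{R(s)\mid s\}$. By Assumptions C, this process is continuous and has the given chart. Before age $t+\Delta$, only the fixed ranks below $c$ can reach zero, and they stay there. A positive value of $Y(s)$ determines $R(s)$. Hence $Y$ is compatible. For enrolled patients, $D=R(t+\Delta)-R(t)$ and $ED=0$.

Divide the range of $|D^*|$ into $m$ increasing intervals of equal probability. Let $\beta_j\in[1/e,\rho]$ be the probability that $D^*>0$ given the $j$th interval. Choose $\gamma_j\in[0,1]$ with
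$$
\gamma_j\rho+(1-\gamma_j)/e=\beta_j.
$$
Divide $[c,1]$ into $m$ equal blocks, and split block $j$ in proportions $\gamma_j$ and $1-\gamma_j$. Run the process of Lemma 3 on the first part and its mirror image on the second, both with $w=\epsilon^{m+1-j}$. Use successive time slots for the different parts.

As $\epsilon\to0$, a patient's block and the sign of his change converge jointly in law to the interval and the sign of $D^*$. For patients in different blocks, the ratio of the absolute change in the higher block to that in the lower tends to infinity in probability. All $n$ patients occupy different blocks with probability at least $1-n^2/m$, and the same bound holds for the intervals of the $D_i^*$. Letting $\epsilon\to0$ and then $m\to\infty$ proves convergence of the signed ranks.

For (i), take every $\beta_j=\rho$. In the limit the signs are independent, positive with probability $\rho$, and independent of the blocks. Each weighted sum takes the sign of its term from the highest block. All three bounds of Theorem 1 are therefore approached.

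Part (ii) follows because the signed ranks take finitely many values.

For (iii), part (i) provides one compatible process with continuous $D$, $ED=0$ and $P(D_1+D_2>0)>1/2$. By the law of large numbers for $U$-statistics, $W^+/\binom n2$ converges to this probability. The usual critical value, divided by $\binom n2$, tends to $1/2$. ∎

### S4. Proof of Theorem 3

The following inequality is the only property of the null law that we need.

**Lemma 4.** *Under Assumptions A, for every $M>0$,*
$$
E\{D\,1(|D|\le M)\}\le6M\,P(|D|>M).
$$

*Proof.* Let $\mu(\cdot)=P(\,\cdot\,,U>c)$ in the untreated population, and put $\bar V=\max(V,c_0)$. For $c<x<1$, equality of the margins gives
$$
\mu(U\le x<\bar V)\le P(U\le x<V)=P(V\le x<U)=\mu(\bar V\le x<U). \tag{S.1}
$$
For any $x$, let $J_+(x)$ and $J_-(x)$ be the parts of the first and last masses in (S.1) that have $|D|\le M$. Since $J_+$ vanishes below $c$,
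$$
\int D\,1(|D|\le M)\,d\mu\le\int_c^1\{J_+(x)-J_-(x)\}\,dx. \tag{S.2}
$$
We have $J_+(x)\le M$. By (S.1), we also have
$$
J_+(x)-J_-(x)\le\mu(\bar V\le x<U,\ D<-M)=f(x)+g(x),
$$
where $f(x)=\mu(U>x+M,\ \bar V\le x-M)$ and $g(x)$ is the remainder. A fall contributes to $g(x)$ only when $x$ lies between its endpoints and within $M$ of one of them. Hence $\int g\le2M\mu(|D|>M)$.

Suppose $f(x)>0$, so that $x+M<1$ and $x-M\ge c_0$. Put
$$
A_1=(x,x+M],\quad A_2=(x+M,1],\quad B_1=[0,x-M],\quad B_2=(x-M,x+2M],
$$
and let $b(x)=\mu(U\in A_1,\ |D|>M)$. The events $V\in B_j$ and $\bar V\in B_j$ coincide, and
$$
\mu(A_1\times B_1)\le b(x),\qquad\mu(A_1\times B_2)\ge M-b(x),\qquad\mu(A_2\times B_2)\le3M.
$$
Thus (2.2) gives $f(x)\{M-b(x)\}\le3Mb(x)$. If $b(x)\le M/4$, then $f(x)\le4b(x)$. Otherwise $M\le4b(x)$. In both cases $\min\{f(x),M\}\le4b(x)$.

The integrand in (S.2) is therefore at most $g+4b$. Since $\int b\le M\mu(|D|>M)$, division by $1-c$ completes the proof. ∎

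*Proof of (i).* We truncate at an extreme quantile, as is standard for self-normalized sums (Griffin and Mason, 1991). Write $\hat s=(\sum_iD_i^2)^{1/2}$ and $H=\max_i|D_i|$. Put
$$
k=\log(6n/\alpha),\qquad\alpha'=\alpha-3e^{-k}=\alpha\{1-1/(2n)\},\qquad z=z_{\alpha'}\le z_{\alpha/2},
$$
$$
M=\inf\Big\{x\ge0:\sum_iP(|D_i|>x)\le k\Big\}.
$$
Then $\sum_iP(|D_i|>M)\le k$. Define
$$
X_i=D_i1(|D_i|\le M),\qquad Z=\sum_i(X_i-EX_i),\qquad s^2=\operatorname{var}Z,\qquad\nu^2=\sum_iEX_i^2\ge s^2.
$$
Each of the following three events has probability at most $e^{-k}$.

1. *The event $H<M$.* It is empty if $M=0$. Otherwise $\sum_iP(|D_i|\ge M)\ge k$, and independence gives the bound.
2. *More than $3k$ of the $|D_i|$ exceed $M$.* If $N$ is their number, then $Ee^N\le e^{(e-1)k}$. Apply Markov's inequality.
3. *The event $\nu>\hat s+\sqrt{2k}\,M$.* It is empty if $\nu=0$, and otherwise implies $\sum_iX_i^2<\nu^2-\sqrt{2k}\,M\nu$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives
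$$
P\Big(\sum_iX_i^2\le\nu^2-x\Big)\le\exp\Big\{-\frac{x^2}{2\sum_iEX_i^4}\Big\}\le\exp\Big\{-\frac{x^2}{2M^2\nu^2}\Big\}.
$$
Take $x=\sqrt{2k}\,M\nu$.

Lemma 4 gives $\sum_iEX_i\le6kM$, which also holds trivially if $M=0$. Outside the three events, therefore,
$$
\sum_iD_i\le Z+9kH,\qquad s\le\hat s+\sqrt{2k}\,H,\qquad M\le H. \tag{S.3}
$$

Let $\phi$ be the normal density, and put $b=2/\phi(z_{\alpha/2}+1)$ and $C=b\sqrt{2/\alpha}$. We claim that
$$
P(Z>zs+CM)\le\alpha'. \tag{S.4}
$$
This is trivial if $s=0$. If $0<s<bM$, Chebyshev's inequality bounds the probability by $b^2/C^2=\alpha/2\le\alpha'$.

Suppose $s\ge bM$ and $s>0$. The Berry–Esseen inequality for independent summands (Shevtsova, 2010) bounds the Kolmogorov distance between $Z/s$ and the standard normal law by $0.56\,s^{-3}\sum_iE|X_i-EX_i|^3\le2M/s$. Since $C\ge b$ and $bM/s\le1$, the probability in (S.4) is at most
$$
1-\Phi(z+bM/s)+2M/s\le\alpha'-(bM/s)\,\phi(z+1)+2M/s\le\alpha'.
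$$
This proves the claim.

By (S.3) and (S.4), with probability at least $1-\alpha$,
$$
\sum_iD_i\le z\hat s+\big(9k+z\sqrt{2k}+C\big)H.
$$
Finally, $z-z_\alpha\le\alpha/\{2n\phi(z_{\alpha/2})\}$ and $\hat s\le\sqrt n\,H$. For a suitable $K_\alpha$ and all $n\ge2$, the right side is therefore at most $z_\alpha\hat s+K_\alpha(\log n)H$.

*Proof of (ii).* Lyapunov's theorem gives $\sum_iD_i/(\sigma_n\sqrt n)\Rightarrow N(h,1)$. The moment bound gives $\hat s/(\sigma_n\sqrt n)\to1$ in probability and $H/\sigma_n=O_p(n^{1/3})$. The correction in (2.3) is thus negligible.

*Proof of (iii).* Let $w_n\to0$ be the given sequence, and let $\pi$ fold the real line onto $[c,1]$ by repeated reflection. For enrolled patients, set
$$
V_i=\pi\{U_i+w_n(Z_i+h/\sqrt n)\},
$$
with independent standard normal $Z_i$. At $h=0$ this is reflected Brownian motion, which defines a compatible process as in S3. The data are a function of the pairs $(U_i,Z_i+h/\sqrt n)$, so the Neyman–Pearson lemma bounds the power of every valid test by $\Phi(h-z_\alpha)$.

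It remains to check the conditions of (ii). We have $|D_i|\le w_n|Z_i+h/\sqrt n|$, and $D_i=w_n(Z_i+h/\sqrt n)$ with probability tending to one. Hence $\sigma_n\sim w_n$, and the standardized third moment is bounded. The function $x\mapsto E\pi(U_i+w_nZ_i+x)-EU_i$ vanishes at zero. Its derivative $E\pi'(U_i+w_nZ_i+x)$ tends to one uniformly for $|x|\le hw_n/\sqrt n$. Thus $\mu_n\sim hw_n/\sqrt n$. ∎

### S5. Proof of Proposition 1

We use the construction of Marshall and Olkin (1967). Let $V$ and $\xi$ be independent and uniform, and put $U=\max\{V^{1/\beta},\xi^{1/(1-\beta)}\}$. The joint distribution function of $(U,V)$ is $\min(u^{1-\beta}v,\,u)$. It has uniform margins and is concave in each argument, so each variable is stochastically increasing in the other. Moreover,
$$
P(U\le u,\ V=U^\beta)=\int_0^{u^\beta}v^{(1-\beta)/\beta}\,dv=\beta u.
$$
This null law is therefore a mixture that gives weight $\beta$ to the law of $(U,U^\beta)$ with $U$ uniform. Hence $P(D>0)\ge\beta$, and the size of any test is at least $\beta^n$ times its power against $V=U^\beta$. ∎

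## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Barlow, R. E. and Proschan, F. (1965). *Mathematical Theory of Reliability*. Wiley.

Cole, T. J. (1997). Growth monitoring with the British 1990 growth reference. *Arch. Dis. Child.* 76, 47–49.

Dümbgen, L. and Mösching, A. (2023). On stochastic orders and total positivity. arXiv:2209.07868.

Frandsen, B. R. and Lefgren, L. J. (2021). Partial identification of the distribution of treatment effects with an application to the Knowledge is Power Program (KIPP). *Quant. Econ.* 12, 143–171.

Fuchs, S. and Tschimpke, M. (2023). Total positivity of copulas from a Markov kernel perspective. arXiv:2205.01914.

Griffin, P. S. and Mason, D. M. (1991). On the asymptotic normality of self-normalized sums. *Math. Proc. Cambridge Philos. Soc.* 109, 597–610.

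Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1257–1261.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Karlin, S. and McGregor, J. (1959). Coincidence probabilities. *Pacific J. Math.* 9, 1141–1164.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. B* 86, 586–622.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 307–358.

Makarov, G. D. (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory Probab. Appl.* 26, 803–806.

Mandel, M. and Rodan, D. (2026). Bounding causal effects for ordinal outcomes under positive dependence. arXiv:2606.15754.

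Marshall, A. W. and Olkin, I. (1967). A multivariate exponential distribution. *J. Amer. Statist. Assoc.* 62, 30–44.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28, 756–778.

Rosenbaum, P. R. (1987). Sensitivity analysis for certain permutation inferences in matched observational studies. *Biometrika* 74, 13–26.

Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. *Dokl. Math.* 82, 862–864.

Wang, T., Zhang, W. and Wei, Y. (2024). ZIKQ: An innovative centile chart method for utilizing natural history data in rare disease clinical development. arXiv:2405.17684.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86, 1–27.
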